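# Technical Report: Breaking the Factor-Two Barrier for Graph-Structured Projection and k-MST

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for graph-structured sparse optimization repeatedly project a vector onto the connected sets of $k$ nodes. Matching the quality of the exact projection with as few nodes as possible is a case of the quota form of the $k$-MST problem. The best approximation factor known to us for that problem is 2, due to Garg (2005). It comes from the factor 2 in the Lagrangian guarantee of Goemans and Williamson for prize-collecting Steiner trees. We improve both factors with deterministic polynomial-time algorithms. First, we find a tree $T$ with
$$c(T)+\pi(V\setminus T)\le 1.774\,c(T^*)+\pi(V\setminus T^*)$$
for every tree $T^*$ with the same root, where $c$ denotes edge lengths and $\pi$ denotes prizes. This also improves the ordinary approximation factor 1.7994 for prize-collecting Steiner tree. Second, we give a 1.975-approximation for $k$-MST and its quota form. As applications, we obtain a graph-structured projection with head and tail constants both equal to one and at most $1.975k$ nodes, and a 1.774-approximation of the elevated mean scan statistic over connected subgraphs with nonnegative features.

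## 1 Introduction

Many signals on networks are supported on a few connected groups of nodes. Hegde, Indyk and Schmidt [12] formalized this as **graph-structured sparsity**. Chen and Zhou [6] extended their recovery method to nonlinear cost functions, in an algorithm called Graph-Mp, and used it to optimize graph scan statistics. These methods and their successors, such as [16], depend on a **model projection oracle**, which must find a small connected set of large weight. On trees, nearly exact oracles are available [13]. On general graphs the problem is NP-hard, and the oracles of [12] lose constant factors in both weight and size.

Two classical problems govern this loss.

1) **Prize-collecting Steiner tree (PCST).** Here one minimizes the length of a tree plus the prizes it misses. The moat-growing algorithm of Goemans and Williamson [10], run with halved prizes, loses a factor 2 on the length and nothing on the prizes. Such a guarantee is called *Lagrangian multiplier preserving* (LMP). It is the kind needed to handle a size or weight constraint [7], and it underlies the oracles of [12]. The ordinary approximation factor was reduced to 1.9672 by Archer et al. [3] and to 1.7994 by Ahmadi et al. [1]. Those guarantees also lose a factor on the prizes.

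2) **$k$-MST and quota trees.** Here one seeks a shortest tree with $k$ vertices or, more generally, with a prescribed total weight [14]. Blum, Ravi and Vempala [5] gave the first constant factor. Arora and Karakostas [4] reached $2+\varepsilon$, and Garg [9] reached 2.

We know of no earlier LMP factor below 2 for PCST, and of no earlier factor below 2 for $k$-MST on general graphs. Our contributions are the following.

- **An LMP algorithm with factor 1.774.** Let $\alpha_0=1.7737\ldots$ be the root in $(1,2)$ of $\alpha_0^2=2+2\ln\alpha_0$. Theorem 5.1 achieves every fixed factor above $\alpha_0$.
- **A 1.975-approximation for $k$-MST.** Theorem 6.2 achieves every fixed factor above $2-(2-\alpha_0)^2/2=1.9744\ldots$, for arbitrary nonnegative vertex weights.
- **Projection and scan guarantees on every graph.** Corollaries 7.1 and 7.2 transfer these results to the setting of [6].

The algorithm coarsens the instance one range of length scales at a time. Its main new ingredient is a *robust shortcut*. This is an artificial edge whose length is discounted by prizes along the way, and which remains valid even if some of those prizes are collected elsewhere. At each step one of two things happens to the optimal tree. Either shortcuts remove much of its length, or its prizes are packed so densely that small Steiner trees connect them more cheaply than moats do.

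Several tools are borrowed. Moat growing and the degree count in Lemma 4.2 come from [10]. The rule for buying small trees is Zelikovsky's relative greedy rule [15]. Local improvements to moat growing were also used to pass the factor 2 for Steiner forest [2, 11]. Guessing a net in the optimal tree is due to Arora and Karakostas [4].

Section 2 recalls the sparsity model, and Section 3 gives the algorithm. Section 4 analyzes one coarsening step. Sections 5 and 6 prove the two theorems. Section 7 contains the applications, and Section 8 discusses limitations.

## 2 Graph-Structured Sparsity Model

Let $\mathbb G=(V,E)$ have $n$ vertices. The model $\mathbb M(k,g)$ consists of the sets of at most $k$ vertices that induce at most $g$ connected components. Given $\mathbf x\in\mathbb R^n$, an approximate projection returns a set $S$ from a model with a larger size bound. It satisfies one of two conditions.

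- **Head approximation:** $\|\mathbf x_S\|_2\ge c_H\max_{S'\in\mathbb M(k,g)}\|\mathbf x_{S'}\|_2$.
- **Tail approximation:** $\|\mathbf x-\mathbf x_S\|_2\le c_T\min_{S'\in\mathbb M(k,g)}\|\mathbf x-\mathbf x_{S'}\|_2$.

Graph-Mp uses nearly-linear time oracles with $c_H=\sqrt{1/14}$ at size $2k$ and $c_T=\sqrt7$ at size $5k$. For $g=1$, asking for $c_H=c_T=1$ is a quota tree problem with unit edge lengths and vertex weights $x_v^2$. We treat arbitrary lengths and weights.

## 3 Problem Statement and Algorithm

An *instance* $I$ is a connected graph with nonnegative rational edge lengths $c$ and vertex prizes $\pi$. Functions on vertices or edges are extended to sets and subgraphs by summation. The *worth* of a connected subgraph $H$ is $\pi(H)-c(H)$. Passing to a spanning tree does not decrease it.

Write $\mathrm{St}(K)$ for the least length of a tree containing the vertex set $K$. For bounded $|K|$, such a tree can be found in polynomial time [8].

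Given a root $r$, our first goal is a tree containing $r$ whose worth is at least $\pi(T^*)-\alpha c(T^*)$ for all trees $T^*\ni r$, with $\alpha$ close to $\alpha_0$.

Fix a small rational $\varepsilon>0$. Let $J=2^j$, where $j$ is the least integer with $(1-\varepsilon^2/2)^{j-1}\le\varepsilon$, and let $M=\lceil 3J/\varepsilon^2\rceil$. Powers of two may have negative exponents.

**Moat growing.** The vertices are partitioned into *clusters*, initially singletons. Vertex $v$ starts with budget $\pi_v$. A cluster is *active* if it contains a vertex with positive budget. The first such vertex in a fixed order is its *payer*, and the payer's budget decreases at rate 2.

Let $y_t(v)$ be the time that $v$ has spent in active clusters up to time $t$. When an edge $uv$ between different clusters satisfies $y_t(u)+y_t(v)=c(uv)$, it becomes a *forest edge* and the two clusters merge. Simultaneous merges are performed one at a time.

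When the process is stopped at time $W$, we write $y=y_W$. The amount $\xi_v\le\min\{\pi_v,2W\}$ that $v$ has paid is its *share*. The vertex is *saturated* if $\xi_v=\pi_v$. The *residual length* $\bar c(uv)$ is zero if $u,v$ lie in one cluster, and is $c(uv)-y(u)-y(v)\ge0$ otherwise.

**Definition 1 (Robust shortcut).** For vertices $p,q$ and a vertex set $K$, let
$$
\ell_K(p,q)=\max_{\substack{U_1,U_2\subseteq K\\U_1\cap U_2=\emptyset}}\ \ \min_{\substack{a\in U_1\cup\{p\},\ b\in U_2\cup\{q\}\\K'\subseteq K\setminus(U_1\cup U_2)}}\Big[\mathrm{St}(K'\cup\{a,b\})-\pi(K')\Big].
$$
Set $\ell(p,q)=\max\{0,\min_{|K|\le M}\ell_K(p,q)\}$.

The sets $U_1$ and $U_2$ stand for vertices already connected to $p$ and to $q$. Their prizes are no longer available, but they may serve as endpoints.

**The operation $\mathrm{Coarsen}(I,W)$.**

1. Grow moats until time $W$.
2. Among the sets $K$ of at most $M$ uncovered vertices with $\xi(K)>0$, choose one minimizing
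$$\rho(K)=\frac{\mathrm{St}(K)+3W}{\xi(K)}.$$
If there is none, or if $\rho(K)>1$, go to Step 3. Otherwise *buy* a shortest tree containing $K$, declare the vertices of $K$ *covered*, set $\rho_v=\rho(K)$ for $v\in K$, and repeat. Vertices that are never covered get $\rho_v=1$.
3. The components formed by the forest edges and the bought trees are called *blocks*. They are the vertices of the new instance. Block $A$ gets the prize
$$
\pi'(A)=\pi(A)-\xi(A)+\sum_{K\subseteq A}\big[\xi(K)-\mathrm{St}(K)-2W\big], \tag{1}
$$
where the sum is over the chosen sets. Each summand equals $(1-\rho(K))\xi(K)+W$.
4. For each edge $uv$ between different blocks, join these blocks by an edge of length $\bar c(uv)$. For each pair $p,q$ in different blocks, join these blocks by a *shortcut* of length $\ell(p,q)$. Keep the shortest of any parallel edges.

The operation $\mathrm{Contract}(I,W)$ is the same, but without Step 2 and without shortcuts.

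Lemma 4.3 shows how to *lift* a tree through either operation. In Algorithm 1, the parameter $B$ is a power of two that serves as a guess for $c(T^*)$.

**Algorithm 1: $\mathrm{Search}(I,\tau)$.**

1. In $\mathrm{Contract}(I,B/(2J))$, compute a shortest tree containing each nonempty set of at most $M$ vertices. Lift these trees to the original graph and record them.
2. For each power of two $W$ with $4\tau\le W\le B$, call $\mathrm{Search}(I',W/2)$, where
$$
I'=\begin{cases}\mathrm{Coarsen}(I,W)&\text{if }W\le J\tau,\\ \mathrm{Coarsen}\big(\mathrm{Contract}(I,W/J),\,W-W/J\big)&\text{if }W>J\tau.\end{cases}
$$

## 4 Theoretical Analysis of Coarsening

### 4.1 Moats

A vertex is *live* at time $t$ if it has not belonged to an inactive cluster up to and including time $t$. Every vertex with positive budget is live.

**Definition 2 (Witness).** A witness is a pair $(T,X)$, where $T$ is a tree and $X\subseteq V(T)$. For a given witness, let $N(t)$ be the number of clusters at time $t$ that contain a live vertex of $X$. Let $Y(t)=\int_0^tN(u)\,du$.

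The function $N$ is nonincreasing, so $tN(t)\le Y(t)$.

**Lemma 4.1.** If moats are grown until time $W$, then
$$\xi(X)\le2Y(W),\qquad \bar c(T)\le c(T)-Y(W)+W.$$
In particular, $Y(W)\le c(T)+W$, and every tree $T$ satisfies $\xi(T)\le2c(T)+2W$.

*Proof.* At time $t$, at most $N(t)$ vertices of $X$ are payers. This gives the first bound.

For every edge $e$,
$$c(e)-\bar c(e)\ge\int_0^W\#\{\text{active clusters that $e$ leaves at time }t\}\,dt. \tag{2}$$
If $N(t)\ge2$, then each of the $N(t)$ clusters is active and is left by an edge of $T$. So the integrands, summed over $T$, are always at least $N(t)-1$. This gives the second bound. For the last claim take $X=V(T)$. ∎

### 4.2 Lifting

Fix a moat process on $[0,W]$. Let $\mathcal K$ be a family of connected subgraphs, which we call bought, and let $V(\mathcal K)$ be their union's vertex set. Let $H$ be a connected subgraph that contains all of them and whose other edges are forest edges.

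A *group at time $t$* is a component of the graph on $V(H)$ formed by the bought edges and by the forest edges of $H$ created by time $t$. A group that avoids $V(\mathcal K)$ lies within one cluster. Such a group is *idle* if that cluster is inactive.

**Definition 3 (Sound subgraph).** The subgraph $H$ is sound if, at every time, each group that avoids $V(\mathcal K)$ and lies in an active cluster contains the payer of that cluster.

A block, with all its forest edges and bought trees, is sound, since its groups that avoid $V(\mathcal K)$ are whole clusters. Soundness is preserved when a connected subgraph meeting $H$ is added to both $H$ and $\mathcal K$. Indeed, every group that then avoids $V(\mathcal K)$ was already such a group.

**Lemma 4.2 (Pruning).** Let $H$ be sound, and let $u_1,\dots,u_d$ be vertices of $H$, with repetitions allowed. Assume that $d\ge2$, or that $H$ contains a bought subgraph or an unsaturated vertex. In polynomial time we can find a sound $H'\subseteq H$ that contains all $u_i$, all bought subgraphs and all unsaturated vertices of $H$, and satisfies
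$$
c(H')+\sum_{i=1}^dy(u_i)\le\sum_{R\in\mathcal K}\big(c(R)+2W\big)+\xi\big(V(H')\setminus V(\mathcal K)\big)+(d-2)W. \tag{3}
$$

*Proof.* Go through the unbought edges in order of creation. Delete each one whose ends are already joined by bought edges and earlier edges. This changes no group. Afterwards, contracting the groups at any fixed time yields a tree.

Next, repeatedly delete any idle group $D$, at any time $t'$, that contains no $u_i$ and is left by exactly one edge. All vertices of $D$ are saturated. Groups at earlier times lie inside $D$ or avoid it. A group at a later time stays connected when $D$ is removed, unless it disappears. Its payer is not in $D$, since $D$ has no budget after $t'$. Thus connectivity, soundness and the tree property are preserved. Let $H'$ be the result.

Define the degree of a group as the number of edges leaving it plus the number of indices $i$ with $u_i$ in it. Every idle group has degree at least 2. For a proper subset of $V(H')$ this follows from the deletion rule. If all of $H'$ is one idle group, the hypothesis gives $d\ge2$.

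If there are $m$ groups at time $t$, their degrees sum to $2m-2+d$. So if $m(t)$ of them are not idle, the degrees of these sum to at most $2m(t)+d-2$.

The length of an unbought edge is the time its two ends spent in active clusters before it was created. During that time its ends lie in different groups. Also, a vertex in an active cluster lies in a group that is not idle. Therefore
$$c(H')+\sum_iy(u_i)\le\sum_{R\in\mathcal K}c(R)+\int_0^W\big(2m(t)+d-2\big)\,dt.$$
At most $|\mathcal K|$ groups meet $V(\mathcal K)$. Every other group that is not idle contains a payer, which lies in $V(H')\setminus V(\mathcal K)$ and pays at rate 2. This proves (3). ∎

**Lemma 4.3 (Lifting).** Every tree $T'$ in $\mathrm{Coarsen}(I,W)$ or $\mathrm{Contract}(I,W)$ can be converted in polynomial time into a tree in $I$ of at least the same worth.

*Proof.* Repeatedly delete leaves of prize zero. If a single block of prize zero remains, return any vertex. Otherwise, each block of degree less than 2 contains a bought tree or an unsaturated vertex.

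Let $A$ be a block of degree $d_A$ in $T'$, and let $u_1,\dots,u_{d_A}\in A$ be the ends of its incident edges and shortcuts. The chosen sets $K$ are disjoint. Hence (1) and Lemma 4.2 give a connected subgraph of $A$ that contains the $u_i$ and has worth at least
$$\pi'(A)+\sum_iy(u_i)-(d_A-2)W.$$
We have $\sum_A(d_A-2)=-2$, and an ordinary edge $uv$ between blocks has length $\bar c(uv)+y(u)+y(v)$. So these subgraphs, the ordinary edges and the shortcuts form a connected structure whose worth is at least that of $T'$.

Now remove the shortcuts one at a time. If removing $pq$ leaves the structure connected, nothing is lost. Otherwise it splits into a part containing $p$ and a part containing $q$. Let $K$ attain the minimum in the definition of $\ell(p,q)$, and let $U_1,U_2$ be its intersections with the two parts.

Definition 1 provides a tree that joins the parts and contains a set $K'$ of vertices not yet in the structure. Its length minus $\pi(K')$ is at most $\ell(p,q)$. Adding it restores connectivity without reducing the worth. Finally take a spanning tree. ∎

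### 4.3 Progress

We need a standard way of cutting trees.

**Lemma 4.4 (Splitting).** Suppose the vertices and edges of a tree carry masses in $[0,L]$. The tree can be covered by edge-disjoint subtrees, with each vertex assigned to one subtree containing it, so that every subtree has mass at most $3L$ and all but one have mass at least $L$.

*Proof.* Root the tree and work upwards, passing a remainder of mass less than $L$ to each parent. The items at a vertex are its own mass and the remainders of its children with their connecting edges. Each has mass less than $2L$. Bundle items until their mass reaches $L$, output the bundle, and repeat. What is left is the remainder. ∎

Put $\alpha=\alpha_0+\sqrt\varepsilon$, and assume $\alpha<2$. For a witness define
$$\Phi_\tau(T,X)=\pi(X)-\tau|X|-\alpha\,c(T).$$
Constants in $O(\cdot)$ are absolute.

**Lemma 4.5 (Progress).** The following holds for all sufficiently small $\varepsilon$. Let $(T,X)$ be a witness in $I$, and suppose that
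$$W\le J\tau,\qquad N(W)\ge1,\qquad W\,N(W)\le2\varepsilon^2Y(W).$$
Then $\mathrm{Coarsen}(I,W)$, with lengths $c'$, has a witness $(T',X')$ such that $c'(T')\le c(T)$ and
$$\Phi_W(T',X')\ge\Phi_\tau(T,X)+6\varepsilon Y(W).$$

*Proof.* Write $N=N(W)$, $s=2Y(W)$, $L_1=W/\varepsilon$ and $L_2=W/\varepsilon^2$. Then $\xi(X)\le s$ and $W\le NW\le\varepsilon^2s$. Let
$$Z=\{v\in X:\xi_v>\tau\},\qquad \mathrm{pay}(Z')=\sum_{v\in Z'}\rho_v\xi_v\quad(Z'\subseteq Z).$$
We have $\xi(X\setminus Z)\le\tau|X|$. A subset of $Z$ with total share at most $3L_2$ has at most $M$ elements.

*Step 1: the greedy bound.* We claim that for every subtree $R$ of $T$ and every $Z'\subseteq Z\cap V(R)$,
$$
\mathrm{pay}(Z')\le\frac{\xi(Z')}{\alpha_0}+c(R)\ln\alpha_0+3W\Big(1+\frac{\xi(Z')}{L_2}\Big). \tag{4}
$$
First let $|Z'|\le M$. The ratios of the chosen sets are nondecreasing. For $\rho<1$, the set $Z_\rho=\{v\in Z':\rho_v>\rho\}$ is still uncovered when no set of ratio at most $\rho$ remains. So $\xi(Z_\rho)\le(c(R)+3W)/\rho$. Using this bound for $\rho\ge1/\alpha_0$ gives
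$$\mathrm{pay}(Z')=\int_0^1\xi(Z_\rho)\,d\rho\le\frac{\xi(Z')}{\alpha_0}+(c(R)+3W)\ln\alpha_0.$$
For general $Z'$, apply Lemma 4.4 with $L=L_2$ and the shares of $Z'$ as masses. Summing over the subtrees proves (4).

*Step 2: shortcuts.* Choose a live vertex of $X$ from each of the $N$ clusters that contain one. Let $T_0$ be the minimal subtree of $T$ containing these representatives. For $x\in V(T_0)$, let $P_x$ be the component of $T-E(T_0)$ containing $x$. Call $x$ *heavy* if $\xi(Z\cap P_x)>L_1$, and *light* otherwise. There are at most $s/L_1$ heavy vertices.

Cut $T_0$ at the representatives and at its branching vertices. This gives at most $2N$ paths, where a one-vertex tree counts as one path. Assign each light vertex $x$ to one path through it, with mass $\xi(Z\cap P_x)$. Split each path by Lemma 4.4 with $L=L_2$. We obtain at most $2N+s/L_2$ subpaths, called *segments*.

Consider a segment $x_0,\dots,x_m$. If $x_h$ is a light vertex assigned to this segment, put $P_h=P_{x_h}$ and $Z_h=Z\cap P_h$. Otherwise put $P_h=\{x_h\}$ and $Z_h=\emptyset$. Define
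$$
b_h=\max\{0,\xi(Z_h)-c(P_h)\},\qquad f(i,i')=c(x_i\cdots x_{i'})-\sum_{i<h<i'}b_h,\qquad f^*=\max_{i\le i'}f(i,i')\ge0.
$$
We claim that
$$\ell(x_0,x_m)\le f^*+2L_1. \tag{5}$$

Let $K$ be the union of the sets $Z_h$ with $b_h>0$. Then $|K|\le M$, and $c(P_h)\le L_1$ whenever $b_h>0$. Fix disjoint $U_1,U_2\subseteq K$. Give mark 1 to index $0$ and to each $h$ with $Z_h\cap U_1\ne\emptyset$. Give mark 2 to index $m$ and to each $h$ with $Z_h\cap U_2\neq\emptyset$.

Choose a closest pair $i\le i'$ of which one has mark 1 and the other has mark 2, allowing $i=i'$. No index strictly between them is marked. Take the path from $x_i$ to $x_{i'}$, together with the trees $P_h$ for $i<h<i'$ with $b_h>0$. Two more paths, each of length at most $L_1$, extend it to $U_1\cup\{x_0\}$ and to $U_2\cup\{x_m\}$. The sets $Z_h$ of the included trees avoid $U_1\cup U_2$, and $\pi\ge\xi$. So the inner minimum in Definition 1 is at most $f(i,i')+2L_1$. This proves (5).

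Put
$$\Delta=c(T)-\sum_{\text{segments}}f^*.$$
By (5), the blocks of the representatives are joined in the new instance by a tree of length at most
$$c(T)-\Delta+2L_1(2N+s/L_2)\le c(T)-\Delta+6\varepsilon s. \tag{6}$$

*Step 3: a small $\Delta$ forces a small payment.* In each segment fix $i\le i'$ with $f(i,i')=f^*$. Call the following trees *outer*:

- the path $x_0\cdots x_i$ together with the $P_h$ for $h\le i$;
- the path $x_{i'}\cdots x_m$ together with the $P_h$ for $h\ge\max\{i',i+1\}$;
- each tree $P_x$ with $x$ heavy.

Let $Z_{\rm mid}$ be the union, over all segments, of the sets $Z_h$ with $i<h<i'$. Every other vertex of $Z$ is assigned to exactly one outer tree, through its set $Z_h$ or its heavy tree $P_x$. Since $c(P_h)+b_h\ge\xi(Z_h)$,
$$
\Delta=\sum_{R\text{ outer}}c(R)+\sum_{\text{segments}}\ \sum_{i<h<i'}\big(c(P_h)+b_h\big)\ \ge\sum_{R\text{ outer}}c(R)+\xi(Z_{\rm mid}).
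$$
There are at most $s/L_1+4N+2s/L_2$ outer trees, so their error terms in (4) sum to $O(\varepsilon s)$. On $Z_{\rm mid}$ we use $\rho_v\le1\le1/\alpha_0+\ln\alpha_0$. Together these give
$$\mathrm{pay}(Z)\le s/\alpha_0+\Delta\ln\alpha_0+O(\varepsilon s). \tag{7}$$

*Step 4: the new witness.*

**Case 1: $\Delta\ge s/\alpha_0$.** Let $X'$ be the blocks of the representatives, and let $T'$ be the tree from (6). These blocks contain every unsaturated vertex of $X$. Hence $\pi'(X')-W|X'|\ge\pi(X)-s-NW$, and
$$\Phi_W(T',X')-\Phi_\tau(T,X)\ge\alpha\Delta-s-O(\varepsilon s)\ge\big(\sqrt\varepsilon/\alpha_0-O(\varepsilon)\big)s.$$

**Case 2: $\Delta<s/\alpha_0$.** Since $(1+\ln\alpha_0)/\alpha_0=\alpha_0/2$, inequality (7) gives $\mathrm{pay}(Z)\le\alpha_0s/2+O(\varepsilon s)$.

Let $T'$ be a spanning tree of the image of $T$. By Lemma 4.1, $c'(T')\le c(T)-s/2+W$. Let $X'$ be the blocks that contain a representative or a covered vertex of $Z$. All but at most $N$ of them contain a chosen set, so (1) gives
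$$\pi'(X')\ge\pi(X)-\xi(X)+\sum_{v\in Z}(1-\rho_v)\xi_v+W(|X'|-N).$$
Thus $\pi'(X')-W|X'|\ge\pi(X)-\tau|X|-\mathrm{pay}(Z)-NW$, and
$$\Phi_W(T',X')-\Phi_\tau(T,X)\ge\big(\sqrt\varepsilon/2-O(\varepsilon)\big)s.$$

For small $\varepsilon$, in both cases the increase is at least $3\varepsilon s$ and $c'(T')\le c(T)$. ∎

## 5 Theoretical Analysis under a Lagrangian Objective

**Theorem 5.1.** For every fixed $\eta>0$ there is a deterministic polynomial-time algorithm with the following guarantee. Given an instance and a root $r$, it returns a tree $T\ni r$ such that, for every tree $T^*\ni r$,
$$c(T)+\pi(V\setminus T)\le(\alpha_0+\eta)\,c(T^*)+\pi(V\setminus T^*).$$

*Proof.* First record a spanning tree of the component of $r$ formed by the edges of length zero. This handles $c(T^*)=0$.

Then try each power of two $B$ between the least positive edge length and $2c(E)$. Let $\Pi$ be the total original prize. Add $\Pi+10B$ to the prize of $r$, and call $\mathrm{Search}(I,\tau_0)$, where $\tau_0$ is the largest power of two not exceeding $\varepsilon B/n$. Among all recorded trees containing $r$, return one of largest worth under the original prizes.

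*Running time.* A recursive call is identified by an increasing sequence of powers of two between $\tau_0$ and $B$. So there are $O(n/\varepsilon)$ calls for each $B$, and the depth is $O(\log(n/\varepsilon))$. Every instance has at most $n$ vertices, and $M$ is a constant. A moat process has $O(n)$ events, each of which enlarges a common denominator by at most a constant factor. The total time is therefore polynomial.

*Invariant.* Fix $T^*$, and take $B$ with $c(T^*)\le B<2c(T^*)$. With the increased root prize, let
$$\Phi^*=\pi(T^*)-\alpha c(T^*)-\varepsilon B\ \ge\ \Pi+7B.$$
We follow a branch of the recursion along which each call $(I,\tau)$ has a witness with
$$c(T)\le B,\qquad\Phi_\tau(T,X)\ge\Phi^*. \tag{8}$$
Initially $(T^*,V(T^*))$ is such a witness.

Under (8) we have $N(t)\ge1$ for all $t\le B$. Otherwise all of $X$ would be saturated at time $t$, and Lemma 4.1 would give $\pi(X)\le4B<\Phi^*$.

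*The effect of Contract.* In $\mathrm{Contract}(I,t)$, let $\tilde X$ be the $N(t)$ clusters that contain a live vertex of $X$. Let $\tilde T$ be a spanning tree of the image of $T$. Then $\tilde T$ is no longer than $T$, and
$$\pi'(\tilde X)\ge\pi(X)-2Y(t),\qquad t|\tilde X|\le Y(t). \tag{9}$$
The evolution of the clusters depends only on their total budgets and on the residual lengths. So moat growing in the contracted instance continues the original process. In particular, the counting function of $(\tilde T,\tilde X)$ is $u\mapsto N(t+u)$.

*Choice of scale.* Call a power of two $W\in[4\tau,B]$ *good* if $WN(W)\le\varepsilon^2Y(W)$. If such a power $W$ is not good, then
$$Y(W/2)\le Y(W)-WN(W)/2\le(1-\varepsilon^2/2)\,Y(W). \tag{10}$$

Suppose a good $W$ exists, and take the least one. If $W\le J\tau$, Lemma 4.5 gives (8) for the corresponding child, since $\Phi_{W/2}\ge\Phi_W$.

If $W>J\tau$, then $W/J\ge2\tau$. Applying (10) at $W/2,W/4,\dots,2W/J$ gives $Y(W/J)\le\varepsilon Y(W)$. By (9), contraction at time $W/J$ gives
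$$\Phi_{W/J}(\tilde T,\tilde X)\ge\Phi_\tau(T,X)-3\varepsilon Y(W).$$
At time $W-W/J$, this witness has count $N(W)$ and integral $Y(W)-Y(W/J)\ge Y(W)/2$. So Lemma 4.5 applies, with $W/J$ in place of $\tau$, and gains at least $3\varepsilon Y(W)$. Since $W-W/J\ge W/2$, the child again satisfies (8).

*The last call.* The parameter $\tau$ increases, so the branch reaches a call with no good $W$. Let $t=B/(2J)$.

- If $B\le J\tau$, then $2Y(t)\le2t|X|\le\tau|X|$.
- If $B>J\tau$, then (10) and Lemma 4.1 give $2Y(t)\le2\varepsilon Y(B)\le4\varepsilon B$.

Moreover $N(t)\le Y(t)/t\le2J+1\le M$. So Step 1 of Algorithm 1 tries the set $\tilde X$. By (9) and Lemma 4.3, it records a tree of worth at least $\Phi^*-4\varepsilon B$. This exceeds $\Pi$, so the tree contains $r$.

Under the original prizes, this tree has worth at least $\pi(T^*)-(\alpha+10\varepsilon)c(T^*)$. Choose $\varepsilon$ so small that $\sqrt\varepsilon+10\varepsilon\le\eta$, and subtract both sides from $\pi(V)$. ∎

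**Remark 1.** Running the algorithm with prizes $1.774\,\pi$ gives the usual LMP form: $c(T)+1.774\,\pi(V\setminus T)$ is at most $1.774$ times the PCST optimum. The comparison is with the best tree. No bound on an integrality gap is claimed.

## 6 Theoretical Analysis under a Quota Constraint

We are now given integer weights $w_v\ge0$, a root $r$ and an integer quota $Q$. We seek a shortest tree $T\ni r$ with $w(T)\ge Q$. Unit weights give $k$-MST, and the unrooted version follows by trying all roots.

Let $T^*$ be optimal, with length $\mathrm{OPT}$. The case $\mathrm{OPT}=0$ is solved by the zero-length component of $r$. Fix a small $\delta$ with $1/\delta$ an integer. In this section, $\alpha=\alpha_0+\eta<2$ is the factor from Theorem 5.1.

**Preprocessing.** Guess a power of two $B$ with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. Delete the edges longer than $B$. Subdivide every other edge into $1/\delta^2$ equal parts, using vertices of weight zero.

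Walk along an Euler tour of $T^*$ from $r$. Select $r$, and select the current vertex whenever the distance travelled since the last selection is at least $\delta^2B$. This gives a set $\Gamma$ of at most $2/\delta^2+1$ vertices, which we also guess. Delete all vertices at distance more than $\delta^2B$ from $\Gamma$.

The remaining graph contains $T^*$. Every vertex is within $\delta^2B$ of $\Gamma$, and consecutive selected vertices are within $2\delta^2B$ of each other. There are polynomially many guesses. We analyze the correct one, and the algorithm returns the best feasible output over all guesses.

For $\lambda\ge0$ define
$$\mathrm{val}_\lambda(H)=c(H)+\lambda\big(Q-w(H)\big).$$
The *pieces* of a tree are the subtrees given by Lemma 4.4, with edge lengths as masses and $L=\delta B$.

**Lemma 6.1 (Nested interpolation).** Let $H\subseteq H'$ be connected subgraphs containing $\Gamma$, with $w(H)<Q\le w(H')$. Suppose both have $\mathrm{val}_\lambda\le z$, where $z=O(B)$. Then we can find a feasible tree of length at most $z+O(\delta B)$.

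*Proof.* Let $\theta=(Q-w(H))/(w(H')-w(H))$. Contract $H$ to a vertex of weight zero, and split a spanning tree of $H'/H$ into pieces. Sort them by increasing ratio of length to assigned weight, with weightless pieces last.

Take the shortest prefix of weight at least $Q-w(H)$. Its length is at most $\theta(c(H')-c(H))+3\delta B$, and
$$c(H)+\theta\big(c(H')-c(H)\big)=(1-\theta)\,\mathrm{val}_\lambda(H)+\theta\,\mathrm{val}_\lambda(H')\le z.$$
The prefix has $O(1/\delta)$ pieces. Each piece not already attached to $H$ can be joined to $\Gamma$ at cost at most $\delta^2B$. ∎

The two trees produced by a search over $\lambda$ need not be nested. We use Lemma 4.2 to pass between them in small steps.

**Theorem 6.2.** For every fixed $\beta>2-(2-\alpha_0)^2/2$, the quota tree problem has a deterministic polynomial-time $\beta$-approximation. In particular, $k$-MST has a 1.975-approximation.

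*Proof.*

*Step 1: two trees.* For a given $\lambda$, use prizes $\lambda w_v$, and add $\lambda w(V)+10B$ to the prize of each vertex of $\Gamma$. The tree $T$ from Theorem 5.1 must then contain $\Gamma$, and it satisfies $\mathrm{val}_\lambda(T)\le\alpha\,\mathrm{OPT}$.

Grow moats with the same prizes until time $W=3\delta^2B$. The vertices of $\Gamma$ remain unsaturated. By (2), a vertex at distance less than $W$ from a vertex of $\Gamma$ ends in the same cluster as that vertex. So there is one final cluster.

Apply Lemma 4.2 to the union of $T$ and the forest, with $\mathcal K=\{T\}$ and $d=0$. Outside $\Gamma$ we have $\xi_v\le\lambda w_v$, so by (3) the result has $\mathrm{val}_\lambda$ at most that of $T$. Let $T_\lambda$ be a spanning tree of it. Then $T_\lambda$ contains every unsaturated vertex, and $\mathrm{val}_\lambda(T_\lambda)\le\alpha\,\mathrm{OPT}$.

If the tree for $\lambda=0$ is feasible, return it. The tree for $\lambda=3B$ is feasible, since the weights are integers. Binary search gives $\lambda<\lambda'$ with $(\lambda'-\lambda)w(V)\le\delta B$ such that $T^-=T_\lambda$ is infeasible and $T^+=T_{\lambda'}$ is feasible.

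From now on we use $\mathrm{val}=\mathrm{val}_\lambda$ and the moat process for $\lambda$. Put
$$a=\max\{\mathrm{val}(T^-),\mathrm{val}(T^+)\},\qquad b=\lambda Q-\sum_{v}(\lambda w_v-\xi_v).$$
Then $0\le a\le\alpha\,\mathrm{OPT}+\delta B$. For every connected $H\supseteq\Gamma$,
$$\mathrm{val}(H)=b+c(H)-\xi(H)+\sum_{v\notin H}(\lambda w_v-\xi_v). \tag{11}$$
The last sum is nonnegative, and it vanishes if $H$ contains all unsaturated vertices. We have $\mathrm{val}(T^*)\le c(T^*)$ and $\mathrm{val}(T^-)\ge c(T^-)$. So (11) and Lemma 4.1 give
$$\xi(T^-)\le b\le\xi(T^*)\le2\,\mathrm{OPT}+2W,\qquad c(T^\pm)-\xi(T^\pm)\le a-b. \tag{12}$$

*Step 2: inserting pieces.* We maintain a sound subgraph $H$ that contains all unsaturated vertices. Initially $H$ is the forest, pruned by Lemma 4.2 with $\mathcal K=\emptyset$ and $d=0$.

To *insert* a piece $P$, let $R$ be $P$ together with a shortest path to $\Gamma$, so that $c(R)\le4\delta B$. Add $R$ to $H$ and to $\mathcal K$, and prune with $d=0$. The new subgraph is contained in $H\cup R$, and it contains every piece inserted so far. By (3) and (11), after a family $\mathcal P$ has been inserted,
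$$\mathrm{val}(H)\le b+\sum_{P\in\mathcal P}c(P)-\xi\Big(\bigcup_{P\in\mathcal P}V(P)\Big)+7\delta^2B\,|\mathcal P|. \tag{13}$$

Define
$$
(p,z)=\begin{cases}\big(1-a/b,\ \ 2a-a^2/b\big)&\text{if }b>a,\\ (0,\ a)&\text{if }b\le a.\end{cases}
$$
Note that $z\ge a$, and that $z=b-p(b-a)$ when $b>a$.

The tree $T^-$ has length at most $a$, so it has $O(1/\delta)$ pieces. Sort them by increasing ratio of length to assigned share, with pieces of share zero last. A prefix holding a fraction $\varphi$ of $\xi(T^-)$ has length at most $\varphi\,c(T^-)$. (If $\xi(T^-)=0$, then $b\le a$ by (12), and we take $\varphi=1$.) By (12) and (13), inserting this prefix gives
$$\mathrm{val}(H)\le b+\varphi(a-b)+O(\delta B).$$
This is at most $z+O(\delta B)$ whenever $\varphi\ge p$.

Insert the shortest prefix of share at least $p\,\xi(T^-)$. Call the result $H_0$, and let $U$ be the set of vertices assigned to this prefix. By Lemma 4.1, each piece has share $O(\delta B)$. Hence
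$$\xi(U)\le\max\{0,b-a\}+O(\delta B). \tag{14}$$

*Step 3: meeting the quota.*

**Case 1: $w(H_0)\ge Q$.** Insert the remaining pieces of $T^-$ in order. The last subgraph contains $T^-$, and we append $T^-$ itself to the sequence. Every term has $\mathrm{val}\le z+O(\delta B)$. The first term is feasible and the last is not.

So some feasible term $H$ is followed by an infeasible term contained in $H\cup R$. Here $R$ is the subgraph just inserted, or is empty at the last step. Since $\mathrm{val}(H\cup R)\le\mathrm{val}(H)+4\delta B$, Lemma 6.1 gives a feasible tree of length at most $z+O(\delta B)$.

**Case 2: $w(H_0)<Q$.** Define the *net cost* of a piece of $T^+$ as its length minus the share of its assigned vertices outside $U$. By (12) and (14), the net costs sum to at most $\max\{0,a-b\}+O(\delta B)$.

Insert these pieces in increasing order of net cost. Each partial sum is at most the larger of zero and the total. When the current subgraph is $H$, at most $1+c(H)/(\delta B)$ of these pieces have been inserted, because $H$ contains them. So (13) gives, at every step,
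$$\mathrm{val}(H)\le z+O(\delta B)+7\delta\,c(H).$$

Eventually $H$ contains $T^+$ and is feasible. For the subgraph just before the first feasible one, $c(H)\le\mathrm{val}(H)$, and therefore $c(H)\le z+O(\delta B)$. The next insertion adds length at most $4\delta B$.

*Step 4: the factor.* Let $\bar b=2\,\mathrm{OPT}+2W$. For small $\delta$ we have $a,b\le\bar b$. Then $z\le2a-a^2/\bar b$, and this bound increases with $a$ on $[0,\bar b]$. Thus
$$z\le\Big(2\alpha-\frac{\alpha^2}2\Big)\mathrm{OPT}+O(\delta B)=\Big(2-\frac{(2-\alpha)^2}2+O(\delta)\Big)\mathrm{OPT}.$$
Take a spanning tree of the feasible subgraph, and repeatedly remove leaves that are subdivision vertices. This gives a feasible tree of the original graph. Choosing $\eta$ and $\delta$ small proves the theorem. ∎

## 7 Application in Model Projection and Graph Scan Statistics

**Corollary 7.1.** Fix $g\ge1$. Given any graph, any $k\ge1$ and a rational vector $\mathbf x$, we can find in polynomial time a set $S\in\mathbb M(\lfloor1.975k\rfloor,g)$ with
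$$\|\mathbf x_S\|_2\ge\max_{S'\in\mathbb M(k,g)}\|\mathbf x_{S'}\|_2.$$
So $S$ is a head approximation with $c_H=1$ and a tail approximation with $c_T=1$.

*Proof.* Guess one vertex in each of the $g'\le g$ components of an optimal set. Identify these vertices into a root, and keep the component of the root. Use unit lengths and weights $x_v^2$, scaled to integers.

Let $Q^*$ be the optimal weight. For every $Q\le Q^*$, Theorem 6.2 returns a tree with at most $1.975(k-g')$ edges. Binary search finds a $Q$ for which the returned tree meets this bound while the quota $Q+1$ fails. Then $Q\ge Q^*$.

Undoing the identification gives at most $g'$ components and at most $g'+1.975(k-g')\le1.975k$ vertices. The tail claim follows from $\|\mathbf x-\mathbf x_S\|_2^2=\|\mathbf x\|_2^2-\|\mathbf x_S\|_2^2$. ∎

Garg's factor 2 yields the same conclusion at size about $2k$. With $c_H=c_T=1$, the requirement $c_H^2>1-(1+c_T)^{-2}$ in [6] holds without boosting.

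For node features $w_v\ge0$, the elevated mean scan statistic is $F(S)=w(S)^2/|S|$.

**Corollary 7.2.** For rational nonnegative features on any graph, we can find in polynomial time a connected set $S$ with $F(S)\ge F(S^*)/1.774$ for every connected set $S^*$.

*Proof.* Assume $w\neq0$, let $S^*$ be optimal, and fix $\alpha\in(\alpha_0,1.774)$. Guess a root in $S^*$. Apply Theorem 5.1 in its component, with unit lengths and prizes $2w_v/t$. The vertex set $S$ of the output satisfies
$$F(S)\ge2t\,w(S)-t^2|S|\ge2t\,w(S^*)-\alpha t^2|S^*|.$$
Let $t^*=w(S^*)/(\alpha|S^*|)$. For $t\in[(1-\gamma)t^*,t^*]$, the right side is at least $(1-\gamma^2)F(S^*)/\alpha$. Since $\max_vw_v/(\alpha n)\le t^*\le\max_vw_v$, a geometric grid of $O(\gamma^{-1}\log n)$ values contains such a $t$. Take $\gamma$ small and return the best set found. ∎

## 8 Conclusion and Future Work

We have shown that the factor 2 can be improved both for the Lagrangian form of prize-collecting Steiner tree and for $k$-MST. The same then holds for the size of a lossless graph-structured projection.

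The results are theoretical. The exponent of the running time grows with $M=\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$, so the algorithms do not replace the nearly-linear time oracles of [12] in practice. Three questions remain. Can a factor below 2 be reached in nearly-linear time? Can $k$-MST be approximated within the LMP factor itself? Does Corollary 7.1 hold when $g$ is part of the input?
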